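# Nearest Neighbor Random Process Clustering Through a Memoryless Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether stationary Gaussian processes whose power spectral densities (PSDs) are far apart in $L^1$-distance remain far apart after passing through a sensor nonlinearity or a quantizer. The answer is governed by the *complex* zeros of $F'$, where $F$ maps input correlations to output correlations and is assumed injective. Let $R$ be the radius of the largest centered disc, within the unit disc, on which $F'$ does not vanish. We prove that input distance $\delta$ guarantees a positive output distance, uniformly over all unit-power PSDs, if and only if $1-\delta<(1+\sigma^2)R$. Here $\sigma^2$ is the variance of the noise preceding the nonlinearity. The same threshold decides whether nearest neighbor process clustering tolerates a fixed amount of variation within clusters. All one-bit quantizers and all symmetric saturations preserve every separation. The cubic nonlinearity and the usual two-bit quantizer do not, unless the noise is strong enough.

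## I. Introduction

Suppose that recordings of stationary Gaussian processes are to be grouped according to their PSDs, and that all of them were acquired through the same memoryless nonlinearity $\varphi$, such as a saturating amplifier or a quantizer. If $\varphi$ is unknown, it is natural to ignore it and cluster the distorted recordings. This works only if $\varphi$ keeps different PSDs apart.

The $L^1$-distance between PSDs underlies the nearest neighbor process clustering (NNPC) algorithm of Tschannen and Bölcskei [1], their version (KM) of the algorithm in [2], and the method in [3]. The guarantees in [1], [4] cover additive noise and missing entries. The output PSD of a nonlinearity with Gaussian input is classical [5]–[7], and clustering of hard-limited time series was studied in [8]. To our knowledge, it has not been asked which nonlinearities preserve $L^1$-separation.

One might expect every monotone nonlinearity to do so. The output PSD then determines the input PSD, and for odd monotone $\varphi$ the $L^2$-distance between PSDs shrinks by at most a constant factor. For the hard limiter, inverting the arcsine law [5] by the sine series gives the same conclusion in $L^1$. Nevertheless, the expectation fails already for $\varphi(x)=x^3$.

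The cause is related to the Wiener–Pitt phenomenon: a symmetric measure with mutually singular convolution powers has non-real spectrum, although its Fourier coefficients are real [9], [10, Ch. 5]. Our counterexamples use a quantitative form of this classical idea. The closest line of work concerns norm-controlled inversion [11]–[13], which asks when a lower bound on the Fourier coefficients of a measure controls the norm of its inverse. Our problem is nonlinear, and its threshold involves the overlap of two positive measures. It can also be read as a total variation stability problem for decompounding [14].

*Contributions:* We determine exactly which separations survive, for every nonlinearity with an injective correlation map and every noise level. We show that beyond the threshold the loss is polynomial in the peak value of the PSDs. We deduce a finite-length guarantee for NNPC and KM, together with a converse. Finally, we prove that $F'$ has no zeros in the unit disc for any symmetric saturation, and we evaluate the criterion for several quantizers.

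*Notation:* Frequencies lie in $\mathbb T=\mathbb R/\mathbb Z$. We write $\|\cdot\|$ for the $L^1$-norm of a function, the $\ell^1$-norm of a sequence, and the total variation norm of a measure. The Fourier coefficients of $u$ are $\check u[m]$. Power series are evaluated at measures through convolution powers $u^{*k}$. We set $x_+=\max\{x,0\}$.

## II. Formal problem statement and algorithms

Let $\mathcal S$ be the set of even probability densities on $\mathbb T$ with absolutely summable Fourier coefficients. These are the PSDs admitted in [1]. Their distance is
$$d(s,s')=\tfrac12\|s-s'\|=1-\int_{\mathbb T}\min\{s,s'\},$$
so $1-d$ is their overlap.

Let $X$ be a zero-mean stationary Gaussian process with PSD $s\in\mathcal S$, and let $W$ be independent white Gaussian noise of variance $\sigma^2\ge0$. We observe
$$Y[m]=\varphi\big(\sqrt\rho\,(X[m]+W[m])\big),\qquad \rho=\frac1{1+\sigma^2}.$$
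The nonlinearity is normalized to have mean zero and variance one under standard normal input.

For standard normal, jointly Gaussian $U,V$ with correlation $z$, the Hermite expansion of $\varphi$ gives
$$F(z):=\mathbb E[\varphi(U)\varphi(V)]=\sum_{k\ge1}a_kz^k,\qquad a_k\ge0,\quad\sum_ka_k=1.$$
Thus $F$ extends analytically to the unit disc. Put $\Phi(z)=F(\rho z)=\sum_kb_kz^k$. The autocorrelation of $Y$ at lag $m\ne0$ is $\Phi(\check s[m])$, and its PSD is
$$s_\varphi=\Phi(s)+1-F(\rho).$$

**Throughout, $F$ is assumed injective on $[-\rho,\rho]$.** This holds for every nondecreasing $\varphi$, by (7) below.

Write $d_\varphi(s,s')=d(s_\varphi,s'_\varphi)$. The object of this paper is the guaranteed output separation
$$\omega(\delta)=\inf\{d_\varphi(s,s'):s,s'\in\mathcal S,\ d(s,s')\ge\delta\},\qquad 0<\delta\le1.$$
We write $\omega_B(\delta)$ when the infimum is restricted to PSDs bounded by $B$.

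The algorithms are those of [1], applied to $N$ length-$M$ observations $y_i$. Both use the distances $d(\hat s_i,\hat s_j)$ between the Blackman–Tukey estimates
$$\hat s_i(f)=\sum_{|m|<M}g[m]\hat r_i[m]e^{-2\pi\mathrm ifm},\qquad \hat r_i[m]=\frac1M\sum_{n=1}^{M-|m|}y_i[n]y_i[n+|m|].$$
The window $g$ is even and absolutely summable, $g[0]=1$, and its Fourier transform takes values in $[0,A]$.

**NNPC** links each observation to its $q$ nearest neighbors and applies spectral clustering to the resulting weighted graph. A link between different clusters is a *false connection*.

**KM** starts from one observation as a center and repeatedly adds the observation farthest from the current centers, until there are as many centers as clusters. It then assigns each observation to its nearest center.

## III. Performance results

**Definition 1.** The *zero-free radius* of $\varphi$ is
$$R=\min\big(\{1\}\cup\{|z|:z\in\mathbb C,\ |z|<1,\ F'(z)=0\}\big).$$

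Our main result says that this one number determines which separations survive.

**Theorem 1.** *For every $\delta\in(0,1]$, we have $\omega(\delta)>0$ if and only if*
$$1-\delta<(1+\sigma^2)R.\tag{1}$$
*If $(1+\sigma^2)R>1$, there is $c=c(\varphi,\sigma)>0$ such that $d_\varphi(s,s')\ge c\,d(s,s')$ for all $s,s'\in\mathcal S$.*

Noise therefore helps. When $\sigma^2>1/R-1$, distances shrink by at most a constant factor. When $\sigma^2<1/R-1$, there are PSDs at the fixed distance $1-(1+\sigma^2)R$ whose outputs are arbitrarily close. The next result quantifies how high their peaks must be.

**Theorem 2.** *Suppose that $1-\delta>(1+\sigma^2)R$ and $\Phi'\ge c_0>0$ on $(-1,1)$. There are $C,\alpha>0$, depending only on $\varphi,\sigma,\delta$, such that for all sufficiently large $B$,*
$$\tfrac19c_0^2\,\delta\,B^{-1/2}\le\omega_B(\delta)\le CB^{-\alpha}.$$

For odd nondecreasing $\varphi$, only odd powers occur in $F$, so one can take $c_0=\rho a_1$.

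We turn to clustering. Call a data set *$(\delta,\nu)$-clustered* if there are nominal PSDs $s^{(1)},\dots,s^{(L)}\in\mathcal S$ at mutual distances at least $\delta$ such that every observation $i$ in cluster $\ell$ has an input PSD $s_i\in\mathcal S$ with $d(s_i,s^{(\ell)})\le\nu$. The observations may be arbitrarily dependent. The model of [1] corresponds to $\nu=0$ and linear $\varphi$. Define
$$\Omega(x)=\Phi(1)-\Phi(1-x),\qquad \mu_{\max}=\max_i\sum_m\big|1-g[m](1-|m|/M)_+\big|\,|\check s_i[m]|.$$

**Theorem 3.** *Let $\varphi$ be bounded, and let the data be $(\delta,\nu)$-clustered with $s_i\le B$ for all $i$. Put $\beta=2(B+\sigma^2)/(\sigma^2+B^{-2})$, and suppose that*
$$\omega(\delta)>4\Omega(\nu)+2\|\varphi\|_\infty^2\sqrt{\frac{6A\beta\log M}{M}}+2\mu_{\max}.\tag{2}$$
*With probability at least $1-2N/M^2$, KM returns the true partition, and NNPC has no false connections for any $q$ below the smallest cluster size.*

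Under (1), there is thus a tolerance $\nu>0$ that depends only on $\varphi,\sigma,\delta$ and works for all PSDs. Indeed, the last two terms of (2) can be made small by taking a wide Bartlett window and then $M$ large. Beyond the threshold, no such tolerance exists.

**Theorem 4.** *Suppose that $1-\delta>(1+\sigma^2)R$. For every $\nu>0$ there is a $(\delta,\nu)$-clustered model, with two clusters of two observations each, that has the following property. For every fixed window with $g[1]\ge1/2$, almost surely for all sufficiently large $M$, every connection made by NNPC with $q=1$ is false, and KM misclusters half of the observations.*

These are worst-case statements. The PSDs we construct are fine combs, and we do not claim that they are typical. We also do not determine the optimal exponent in Theorem 2.

## IV. Results for specific nonlinearities

We omit the normalization of $\varphi$, which does not affect $R$. Thresholds refer to unit-variance input.

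**Theorem 5.**

1. *Every quantizer with a single threshold has $R=1$.*
2. *If $\varphi$ is odd, nondecreasing, and concave on $(0,\infty)$, then $\operatorname{Re}F'>0$ on the open unit disc. In particular, $R=1$.*
3. *For $\varphi(x)=x^3$, we have $R=1/\sqrt2$.*
4. *The three-level quantizer with equal jumps at $\pm\tau$ has $R=1$ if $\tau\le\sqrt\pi$, and $R=(\tau^2-\sqrt{\tau^4-\pi^2})/\pi$ otherwise.*
5. *The four-level quantizer with equal jumps at $0,\pm\tau$ has $R<1$ whenever $0<\tau<2\sqrt{\log2}\approx1.665$.*

Part 2 covers clipping at any level, $\tanh$, and $\mu$-law compression. Part 5 covers the usual two-bit step size $\tau\approx1$. The table evaluates Theorem 1 in four cases.

| Nonlinearity | $R$ | Largest separation that can be lost at $\sigma=0$ | Critical $\sigma^2$ |
|---|---|---|---|
| One-bit quantizer | $1$ | none | $0$ |
| Symmetric saturation | $1$ | none | $0$ |
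| $x^3$ | $0.707$ | $0.293$ | $0.414$ |
| Three levels, $\tau=2$ | $0.485$ | $0.515$ | $1.061$ |

Thresholding the output of a nondecreasing sensor, at any level that leaves it nonconstant, is a one-bit quantization of the input. Hence, for every such sensor, discarding all but one bit per sample makes $\omega(\delta)$ positive for every $\delta>0$.

## Appendix

Theorems 1–4 rest on two propositions, whose proofs are deferred to the end. Define
$$\vartheta(\varepsilon)=\max\{|x-y|:x,y\in[-1,1],\ |\Phi(x)-\Phi(y)|\le\varepsilon\}.$$
By injectivity and compactness, $\vartheta(\varepsilon)\to0$ as $\varepsilon\to0$.

**Proposition 1.** *Assume (1). Write $1/\Phi'(z)=\sum_kt_kz^k$ and $K=\sum_k|t_k|(1-\delta)^k<\infty$. If $d(s,s')\ge\delta$, then $\varepsilon=2d_\varphi(s,s')$ satisfies*
$$\varepsilon+\vartheta(\varepsilon)\ge\frac{\delta^4}{384K^2}.$$

**Proposition 2.** *Let $0<\delta\le1$ and $R/\rho\le\lambda\le1-\delta$. For every $\varepsilon\in(0,1)$ there are $\gamma,\alpha_+,\alpha_-\in\mathcal S$, with $\min\{\alpha_+,\alpha_-\}=0$, such that for each $p\in\{1,\,1+\cos2\pi f,\,1-\cos2\pi f\}$ the PSDs*
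$$s_{\pm,p}=\lambda\gamma+(1-\delta-\lambda)p+\delta\alpha_\pm\tag{3}$$
*satisfy $d(s_{+,p},s_{-,p})=\delta$ and $d_\varphi(s_{+,p},s_{-,p})\le\varepsilon$.*

*If $R/\rho<\lambda<1-\delta$, the conclusion for $p=1$ can be achieved with $s_{\pm,1}\le C\varepsilon^{-C}$, where $C$ does not depend on $\varepsilon$.*

We use three elementary estimates. Both $s^{*k}$ and $s'^{*k}$ dominate $\min\{s,s'\}^{*k}$, so
$$d_\varphi(s,s')\le\Omega(d(s,s')).\tag{4}$$

Next, consider the divided difference
$$\Lambda(x,y)=\sum_kb_k\sum_{j=0}^{k-1}x^jy^{k-1-j},$$
for which $\Phi(x)-\Phi(y)=\Lambda(x,y)(x-y)$ and $\Lambda(x,x)=\Phi'(x)$. For numbers or measures of norm at most $\theta$, termwise estimation gives
$$\|\Lambda(x,y)\|\le\Phi'(\theta),\qquad\|\Lambda(x,y)-\Lambda(x',y')\|\le\tfrac12\Phi''(\theta)\big(\|x-x'\|+\|y-y'\|\big).\tag{5}$$

Finally, binomial probabilities are at most one, so for $0\le\theta<1$,
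$$\Phi'(\theta)\le(1-\theta)^{-1},\qquad\tfrac12\Phi''(\theta)\le(1-\theta)^{-2}.\tag{6}$$

### Proof of Theorem 1

If (1) holds, Proposition 1 gives $\omega(\delta)>0$. Otherwise, Proposition 2 with $\lambda=1-\delta$ gives $\omega(\delta)=0$.

If $R>\rho$, then $\Phi$ and $1/\Phi'$ are analytic on a neighborhood of the closed unit disc. Hence $\|\Phi'(s)^{-1}\|\le K_1:=\sum_k|t_k|<\infty$ for all $s\in\mathcal S$. By (5),
$$\|\Lambda(s,s')-\Phi'(s)\|\le\Phi''(1)\,d(s,s').$$
There is therefore $\delta_0\in(0,1]$ such that $d\le\delta_0$ implies $\|\Lambda(s,s')^{-1}\|\le2K_1$, and thus $d\le2K_1d_\varphi$. For $d\ge\delta_0$, we have $d_\varphi\ge\omega(\delta_0)\ge\omega(\delta_0)d$. ∎

### Proof of Theorem 2

The upper bound is the last assertion of Proposition 2.

For the lower bound, put $u=s-s'$, $\Delta=\Phi(s)-\Phi(s')$, and $\varepsilon=\|\Delta\|$. Then $|\check u[m]|\le\varepsilon/c_0$ and $c_0\le b_1\le1$. At every lag,
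$$|\check\Delta-b_1\check u|\le\frac{4\varepsilon}{c_0}\big(|\check s|+|\check s'|\big).$$
If $|\check s|+|\check s'|\le1/2$, this follows from (5) and (6) with $\theta=1/2$. Otherwise it holds because the left side is at most $2\varepsilon/c_0$.

Since $\|s\|_2,\|s'\|_2\le\sqrt B$, Parseval's identity gives $\|\Delta-b_1u\|\le8\varepsilon\sqrt B/c_0$. Hence $c_0\|u\|\le9\varepsilon\sqrt B/c_0$. ∎

### Proof of Theorem 3

We use the following Gaussian Hölder inequality [15, Thm. 1]. If centered, jointly Gaussian vectors $Z_n$ have joint covariance $T\preceq\beta\operatorname{diag}(T_{nn})$, then for nonnegative measurable $\psi_n$,
$$\mathbb E\prod_n\psi_n(Z_n)\le\prod_n\big(\mathbb E\psi_n(Z_n)^\beta\big)^{1/\beta}.$$

Fix an observation $i$ and a lag $0<m<M$. Let $Z_n$ be the pair of inputs to $\varphi$ at times $n$ and $n+m$. Each input occurs in at most two pairs, and the input PSD is at most $\rho(B+\sigma^2)$. Thus $T\preceq2\rho(B+\sigma^2)I$.

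Placing density $B$ where $\pm\cos2\pi mf$ is largest shows that
$$|\check s_i[m]|\le(B/\pi)\sin(\pi/B)\le1-B^{-2}.$$
Hence $T_{nn}\succeq\rho(\sigma^2+B^{-2})I$, and the Hölder inequality applies with the stated $\beta$. It also applies for $m=0$, with scalar $Z_n$.

Apply it to the exponentials of the centered products $y_i[n]y_i[n+m]$. Hoeffding's lemma and a Chernoff bound give
$$\mathrm P\big[|\hat r_i[m]-\mathbb E\hat r_i[m]|>t\big]\le2\exp\Big(-\frac{Mt^2}{2\beta\|\varphi\|_\infty^4}\Big).$$
Take $t=\|\varphi\|_\infty^2\sqrt{6\beta\log M/M}$. With probability at least $1-2N/M^2$, all $NM$ deviations are at most $t$.

On this event, $\|\hat s_i-\mathbb E\hat s_i\|\le t\sqrt A$, because $\sum_mg[m]^2\le A$. Also $\|\mathbb E\hat s_i-(s_i)_\varphi\|\le\mu_{\max}$, because $|\Phi(x)|\le|x|$. By (4), every estimate in cluster $\ell$ is then within distance
$$e=\Omega(\nu)+\tfrac12(t\sqrt A+\mu_{\max})$$
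of $s^{(\ell)}_\varphi$. Condition (2) reads $\omega(\delta)>4e$, so all distances within clusters are smaller than all distances between clusters.

As in [1], this excludes false connections. It also forces KM to choose one center per cluster and to assign every observation correctly. ∎

### Proof of Theorem 4

Decrease $\nu$ if necessary so that $\lambda=1-\delta-\nu>R/\rho$. Put
$$c=\tfrac14\min\{|\Phi(x)-\Phi(y)|:x,y\in[-1,1],\ |x-y|=\nu\}>0,$$
and apply Proposition 2 with $\varepsilon=c/3$. The nominal PSDs are $s_{+,1}$ and $s_{-,1}$. The four observations have PSDs $s_{\pm,p}$ with the two nonconstant choices of $p$. Each is at distance $\nu/\pi$ from its nominal PSD.

By the ergodic theorem and the summability of $g$, each estimate converges uniformly, almost surely, to its output PSD convolved with the transform of $g$. That transform is a probability density. The limiting distances therefore satisfy the following bounds.

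- Observations with the same $p$ and different signs are at distance at most $c/3$.
- Observations with the same sign and different $p$ are at distance at least $c$, since their input autocorrelations at lag one differ by $\nu$ and $g[1]\ge1/2$.
- The remaining pairs are at distance at least $2c/3$, by the triangle inequality.

Both algorithms thus pair the observations by $p$, whereas the true clusters are given by the sign. ∎

### Proof of Theorem 5

For nondecreasing $\varphi$ and real $|z|<1$, Price's theorem [6] states that
$$F'(z)=\iint p_z(x,y)\,\mathrm d\varphi(x)\,\mathrm d\varphi(y),\tag{7}$$
where
$$p_z(x,y)=\frac1{2\pi\sqrt{1-z^2}}\exp\Big(-\frac{(x+y)^2}{4(1+z)}-\frac{(x-y)^2}{4(1-z)}\Big).$$
In the unit disc, $\operatorname{Re}(1\pm z)^{-1}>1/2$. Moreover, $\int e^{-ax^2}\mathrm d\varphi(x)<\infty$ for $a>1/4$, by integration by parts and the Cauchy–Schwarz inequality. The integral in (7) thus converges absolutely and locally uniformly, so (7) holds throughout the disc.

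*Part 1.* Here $F'(z)$ is a positive multiple of $p_z(\tau,\tau)\ne0$.

*Part 2.* We first show that $\operatorname{Re}\operatorname{erf}>0$ in the open sector $|\arg w|<\pi/4$. The function $\operatorname{erf}$ is bounded there, and on the boundary
$$\operatorname{Re}\operatorname{erf}(te^{\pm\mathrm i\pi/4})=\sqrt{2/\pi}\int_0^t(\cos v^2+\sin v^2)\,\mathrm dv\ge0,$$
because both Fresnel integrals are nonnegative. The minimum principle for bounded harmonic functions gives the claim.

By concavity, $\mathrm d\varphi$ is a positive mixture of the point mass at $0$ and of Lebesgue measures on intervals $[-b,b]$, $0<b\le\infty$. It suffices to show that every pair of such components contributes a positive real part to (7). Two point masses contribute $1/(2\pi\sqrt{1-z^2})$, which has positive real part.

For any other pair, integrate first over the wider component $[-b,b]$, so that the remaining variable satisfies $|x|\le b$. With $\phi$ the standard normal density, this inner integral equals $\phi(x)$ if $b=\infty$. Otherwise it equals
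$$\frac{\phi(x)}2\sum_\pm\operatorname{erf}\Big(\frac{b\pm zx}{\sqrt{2(1-z^2)}}\Big).$$
Put $\xi=\sqrt{(1+z)/(1-z)}$. Both $\xi$ and $\xi^{-1}$ lie in the sector. Hence so does
$$\frac{b\pm zx}{\sqrt{1-z^2}}=\frac{b\pm x}2\,\xi+\frac{b\mp x}2\,\xi^{-1},$$
and the inner integral has positive real part.

*Part 3.* Here $F(z)=(3z+2z^3)/5$, whose derivative vanishes at $\pm\mathrm i/\sqrt2$.

*Part 4.* By (7), the zeros of $F'$ are those of $e^{-\tau^2/(1+z)}+e^{-\tau^2/(1-z)}$. They solve $2z/(1-z^2)=\mathrm iy$, where $y$ is an odd multiple of $\pi/\tau^2$. This equation has a root in the open disc exactly when $|y|<1$. Its modulus is $(1-\sqrt{1-y^2})/|y|$, which increases with $|y|$.

*Part 5.* Substitute $w=1/(1-z)$, which maps the disc onto $\operatorname{Re}w>1/2$. By (7), the zeros of $F'$ correspond to those of
$$H(w)=1+4E_1E_2+2E_1^4+2E_2^4,\qquad E_1=e^{-\tau^2w/(8w-4)},\quad E_2=e^{-\tau^2w/4}.$$
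Put $c=e^{-\tau^2/4}>1/2$ and $\xi=e^{-\tau^2(w-1/2)/4}$. Then $\xi$ ranges over the punctured unit disc. As the integer $n$ tends to infinity, $H(w+8\pi\mathrm in/\tau^2)$ converges locally uniformly to
$$P(\xi)=1+4c\xi+2c^2(1+\xi^4).$$
Since $P(0)\ne0$, by Hurwitz's theorem it suffices to find a zero of $P$ in the open disc.

Consider the closed curve
$$e^{-\mathrm i\theta}P(e^{\mathrm i\theta})=e^{-\mathrm i\theta}+4c+4c^2e^{\mathrm i\theta}\cos2\theta.$$
Its imaginary part is $(4c^2\cos2\theta-1)\sin\theta$. At $\theta=0$ the curve is positive. Where $4c^2\cos2\theta=1$, it equals $4c+2\cos\theta>0$. At $\theta=\pi$ it passes counterclockwise through $-(2c-1)^2<0$. It therefore winds once around the origin, so $P$ has two zeros in the disc. ∎

### Proof of Proposition 1

We keep the common part of the two PSDs and only the tallest peaks of their difference. The divided difference of $\Phi$ at these reduced PSDs is invertible. The discarded parts have bounded height and can be handled in $L^2$, and that height cancels at the end.

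Put $u=s-s'$, $\Delta=\Phi(s)-\Phi(s')$, and $\gamma=\min\{s,s'\}$. Since $\|\gamma\|\le1-\delta$, the measure $\Phi'(\gamma)$ has an inverse of norm at most $K$. Note that $K\ge1/b_1\ge1$.

Set $\eta=\delta^2/(8K)<\|u\|$, and choose $t>0$ with $\int(|u|-t)_+=\eta$. Define
$$v=\gamma+(u-t)_+,\qquad v'=\gamma+(-u-t)_+,\qquad y=s-v,\qquad y'=s'-v'.$$
Then $\|v\|,\|v'\|\le1-3\delta/4$. The functions $y,y'$ take values in $[0,t]$ and have integral at most one, so $\|y\|_2,\|y'\|_2\le\sqrt t$.

Let $H=\Lambda(v,v')$. By (5) and (6) with $\theta=1-\delta/2$,
$$\|H\|\le2/\delta,\qquad\|H-\Phi'(\gamma)\|\le4\eta/\delta^2=1/(2K).$$
Thus $H$ is invertible, with $\|H^{-1}\|\le2K$.

We next bound $E=H*u-\Delta$. Abbreviate $\vartheta=\vartheta(\varepsilon)$. At every lag, $|\check\Delta|\le\varepsilon$. Since $\check s$ and $\check s'$ are real, this gives $|\check u|\le\vartheta$.

At lags where $|\check y|+|\check y'|\le\delta/4$, both $|\check s|$ and $|\check s'|$ are at most $\theta$, so
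$$|\check E|=|\Lambda(\check v,\check v')-\Lambda(\check s,\check s')|\,|\check u|\le\frac{4\vartheta}{\delta^2}\big(|\check y|+|\check y'|\big).$$
At all other lags,
$$|\check E|\le\frac{2\vartheta}\delta+\varepsilon\le\frac{8(\vartheta+\varepsilon)}{\delta^2}\big(|\check y|+|\check y'|\big).$$
Parseval's identity yields $\|E\|_2\le16(\vartheta+\varepsilon)\sqrt t/\delta^2$.

The set $S=\{|u|>t\}$ has measure at most $2/t$. Using $u=H^{-1}*\Delta+H^{-1}*E$ and the Cauchy–Schwarz inequality, we obtain
$$\eta\le\int_S|u|\le2K\varepsilon+\sqrt{2/t}\;2K\|E\|_2\le\frac{48K(\varepsilon+\vartheta)}{\delta^2}.$$
Substituting the value of $\eta$ proves the proposition. ∎

### Proof of Proposition 2

Convolution with an even probability distribution has only real eigenvalues. In the $\ell^1$-norm, however, it can have very accurate non-real approximate eigenvalues.

**Lemma 1.** *For every $\varrho\in(0,1)$ there is $C$ with the following property. For every non-real $\zeta$ with $|\zeta|\le\varrho$ and every $\varepsilon\in(0,1)$, there are an integer $2\le Q\le C\varepsilon^{-C}$, an even probability distribution $\kappa$ on $\mathbb Z/Q\mathbb Z$, and an even complex function $e$ on this group such that*
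$$\|e\|=1,\qquad\|\kappa*e-\zeta e\|\le\varepsilon.$$

*Proof.* Fix $\theta\in(\varrho,1)$ and an integer $J\ge3$ with $\varrho\theta+1/J\le(1-2/J)\theta^2$. Let $n$ be the least positive integer with $2\theta^{n-1}\le\varepsilon$, and put $D=Jn$. Let $P$ be the transition operator of simple random walk on $\mathbb Z^D$.

We construct $\Psi:\mathbb Z^D\to\mathbb C$, supported in $\{\|x\|\le n\}$, such that
$$\Psi(0)=1,\qquad|\Psi(x)|\le\theta^{\|x\|},\qquad P\Psi(x)=\zeta\Psi(x)\ \text{ for }\|x\|<n.$$
The value $\Psi(x)$ will depend only on the *type* of $x$, meaning the partition of the integer $\|x\|$ formed by the nonzero $|x_j|$.

Suppose that $\Psi$ is defined up to level $\|x\|=k<n$. From a point of level $k$, the walk appends a part $1$ to the type with probability at least $1-1/J$. Its other outward moves have total probability at most $1/J$, as do its inward moves.

Set $\Psi=0$ on the types of level $k+1$ that have no part $1$. Appending a $1$ is a bijection from the types of level $k$ onto the remaining types of level $k+1$. The equations $P\Psi=\zeta\Psi$ at level $k$ thus form a square linear system, diagonally dominant with margin at least $1-2/J$. Its solution is bounded in modulus by
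$$\frac{\varrho\theta^k+\theta^{k-1}/J}{1-2/J}\le\theta^{k+1}.$$
This completes the construction.

The function $P\Psi-\zeta\Psi$ is supported on levels $n$ and $n+1$, and is bounded by $2\theta^{n-1}\le\varepsilon$. The ball $\{\|x\|\le n+1\}$ has at most $2^D\binom{D+n+1}{D}\le8^D$ points.

Choose a prime $Q\in(64^D,2\cdot64^D]$. Then $Q\le C\varepsilon^{-C}$. A uniformly random homomorphism $\mathbb Z^D\to\mathbb Z/Q\mathbb Z$ identifies two given points of the ball with probability $1/Q$. Some homomorphism is therefore injective on the ball. Let $\kappa$ and $\Psi_Q$ be the pushforwards under it of the step distribution and of $\Psi$. Then
$$\Psi_Q(0)=1,\qquad\|\kappa*\Psi_Q-\zeta\Psi_Q\|_\infty\le\varepsilon.$$

The Fourier transform of $\kappa$ is real, so $\kappa-\zeta\mathbf 1_{\{0\}}$ has an even convolution inverse $e_0$. Evaluating $\Psi_Q=e_0*(\kappa*\Psi_Q-\zeta\Psi_Q)$ at zero gives $\|e_0\|\ge1/\varepsilon$. Take $e=e_0/\|e_0\|$. ∎

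We now build PSDs whose difference is nearly annihilated by the linear term of $\Phi$ around their common part. A rapidly oscillating sign pattern suppresses the higher-order terms. Below, $\varepsilon$ is an accuracy parameter, to be adjusted at the end.

*Step 1: The linear term.* Since $R\le\rho\lambda<1$, there is $\zeta_0$ with $|\zeta_0|\le1$ and $\Phi'(\lambda\zeta_0)=0$. Apply Lemma 1 to a non-real $\zeta$ in the open disc with $|\zeta-\zeta_0|\le\varepsilon$. If $R<\rho\lambda$, we can take $|\zeta_0|<1$ and keep $\varrho$ independent of $\varepsilon$.

Telescoping gives $\|\kappa^{*k}*e-\zeta_0^ke\|\le2k\varepsilon$, and hence $\|\Phi'(\lambda\kappa)*e\|\le2\Phi''(\lambda)\varepsilon$. One of $\operatorname{Re}e$ and $\operatorname{Im}e$ has norm at least $1/2$. Normalizing it gives a real even $x$ with
$$\|x\|=1,\qquad\|\Phi'(\lambda\kappa)*x\|\le4\Phi''(\lambda)\varepsilon.\tag{8}$$
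We regard $\kappa$ and $x$ as measures on the multiples of $1/Q$ in $\mathbb T$.

*Step 2: The sign pattern.* Let $n$ be a power of two in $[2\varepsilon^{-2},4\varepsilon^{-2})$. The Rudin–Shapiro sequence of length $n$ has entries $\pm1$ and Fourier transform bounded by $\sqrt{2n}$ [16].

Place this sequence, followed by its negative, on $2n$ equal subintervals of $[0,1/(2Q)]$. Reflect evenly and multiply by $Q$. The resulting step function $w$ is supported on an interval of length $1/Q$ and satisfies
$$\|w\|=1,\qquad\int w=0,\qquad\|w\|_2=\sqrt Q,\qquad\sup_m|\check w[m]|\le\sqrt{2/n}\le\varepsilon.$$
Both $w*w$ and $|w|*w$ have $L^2$-norm at most $\varepsilon\sqrt Q$ and support of measure at most $2/Q$. Their $L^1$-norms are therefore at most $\sqrt2\varepsilon$.

The absolute values of the jumps of $w$ sum to at most $32Q\varepsilon^{-2}$. If $\psi$ is the uniform probability density on $\{|f|\le\varepsilon^3/(32Q)\}$, it follows that $\|\psi*w-w\|\le\varepsilon$.

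*Step 3: The PSDs.* Put
$$u=x*w,\qquad\alpha_\pm=|u|\pm u,\qquad\gamma=\kappa*\psi.$$
The translates of $w$ by multiples of $1/Q$ do not overlap, so $|u|=|x|*|w|$. Thus $\gamma$ and $\alpha_\pm$ are even probability densities bounded by $16Q\varepsilon^{-3}$, and $\min\{\alpha_+,\alpha_-\}=0$.

Define $s_\pm=s_{\pm,p}$ by (3). Then $s_+-s_-=2\delta u$, so $d(s_+,s_-)=\delta$. Step 2 gives
$$\|(\gamma-\kappa)*u\|\le\varepsilon,\qquad\|p*u\|\le\varepsilon,\qquad\|\alpha_\pm*u\|\le2\sqrt2\varepsilon.$$
Consequently,
$$\|(s_\pm-\lambda\kappa)*u\|\le3\varepsilon.\tag{9}$$

*Step 4: The output distance.* Start from
$$s_+^{*k}-s_-^{*k}=2\delta\sum_{j=0}^{k-1}s_+^{*j}*s_-^{*(k-1-j)}*u,$$
and replace the factors $s_\pm$ by $\lambda\kappa$ one at a time. By (9),
$$\big\|s_+^{*k}-s_-^{*k}-2\delta k(\lambda\kappa)^{*(k-1)}*u\big\|\le\min\{4,\ 6k(k-1)\chi^{k-2}\varepsilon\},\tag{10}$$
with $\chi=1$. The bound $4$ uses $\delta k\lambda^{k-1}\le1$.

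If $p=1$, then (10) also holds with $\chi=\lambda+\delta$. Indeed, the function in (9) has mean zero, and convolution with the constant part of $s_\pm$ annihilates such functions.

Multiplying (10) by $b_k$, summing, and using (8), we obtain
$$2d_\varphi(s_+,s_-)\le8\Phi''(\lambda)\varepsilon+\sum_kb_k\min\{4,\ 6k(k-1)\chi^{k-2}\varepsilon\}.$$
The right side tends to zero with $\varepsilon$, by dominated convergence. If $p=1$ and $R/\rho<\lambda<1-\delta$, then $\chi<1$, so the right side is $O(\varepsilon)$. In this case the peak values are also polynomial in $1/\varepsilon$, by Lemma 1.

*Step 5: Membership in $\mathcal S$.* The densities $\gamma,\alpha_\pm$ are step functions. Multiply each by an even Lipschitz cutoff with values in $[0,1]$ that vanishes at its jumps and equals one outside a small neighborhood of them. Then renormalize.

The new densities are Lipschitz, so their Fourier coefficients are absolutely summable. They can be made arbitrarily close in $L^1$ to the old ones, with peak values at most doubled, and $\min\{\alpha_+,\alpha_-\}=0$ still holds. The input distance therefore remains exactly $\delta$. By (4), which holds for all probability densities, the output distance changes arbitrarily little. Adjusting $\varepsilon$ completes the proof. ∎
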